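\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newtheorem*{defn}{Definition}
\newtheorem*{rem}{Remark}

\title{Boundedness of Patil's approximants outside an interval:\\
a proof by partial fractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Patil's approximants $g_\lambda$ recover a Hardy function of the upper half
plane from its values $g$ on a bounded interval $I$. Gomari Buanani stated
that $g_\lambda(x)$ stays bounded, for real $x\notin\overline I$, when $g$
lies in a certain class $\mathcal M$ of analytic functions. We obtain an
explicit bound, valid for all $\lambda>0$, from one partial fraction
decomposition and two exact identities. We assume that the singularities
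which $\mathcal M$ allows on the extended real line outside $\overline I$
are simple poles other than $x$ and $\infty$. Some restriction is needed:
we show that any other configuration of poles makes the original statement
false. For traces of $H^2$ functions, singularities of any kind are allowed
away from $x$.
\end{abstract}

\section{Introduction}

A function in a Hardy space is determined by its values $g$ on a boundary
set of positive measure. In 1972 Patil \cite{P} constructed from $g$
functions $g_\lambda$ that converge to it in $H^p$ of the disc,
$1<p<\infty$. His formula is a form of Carleman's quenching method, as
developed by Goluzin and Krylov \cite{GK}. The same functions solve a
constrained extremal problem \cite{BL}. Mukherjee \cite{M} carried the
construction over to the upper half plane.

Norm convergence gives no information at an individual boundary point. For
data on a bounded interval $I$, Gomari Buanani \cite[Theorem 3]{G} stated
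that $g_\lambda(x)=O(1)$ outside $\overline I$ whenever $g$ belongs to a
class $\mathcal M$, recalled in Section 3. The proof there turns
$g_\lambda(x)$ into an exponentially large factor times a Fourier integral.
It then obtains the compensating decay by computing residues in a rectangle
and estimating three of its sides. Later work includes rates and pointwise
convergence results obtained by diagonalizing Toeplitz operators
\cite{BGLP}, and a study of the formula on Lipschitz classes \cite{B}.

The aim of this note is a simpler proof of the boundedness theorem. We split
$g(t)/(t-x)$ into simple fractions and an integrable remainder, independently
of $\lambda$. The contribution of each fraction is known in closed form. That
of the remainder is an integral over $\R\setminus I$ against a function of
modulus one. The triangle inequality finishes the proof, and no decay rate
has to be estimated. The ingredients are classical. Proposition 1 is the
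usual jump formula for a scalar Riemann--Hilbert problem \cite{Mu},
Proposition 2 is the basic step of the quenching method, and subtracting
principal parts is the idea of Darboux's method \cite{O}.

The statement in \cite{G} needs a correction. Its proof is written for
functions with no singularity on $(\R\setminus\overline I)\cup\{\infty\}$.
A remark then admits poles there, but computes the residue at a multiple pole
as if it were simple. In fact $g(t)=t$ lies in $\mathcal M$ and has unbounded
approximants. Our Theorem 1 covers the case without singularities and, by
Theorem 2, every case with poles in which the assertion is true. Other
singularities are not treated in the proof in \cite{G}, and the assertion can
fail for them too. We do not classify them. However, if $g$ is also the trace
of an $H^2$ function, as in Section 2 of \cite{G}, then Theorem 3 gives
convergence at every regular point $x$, whatever the singularities elsewhere.

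Section 2 contains the two identities, Section 3 the theorems, and Section 4
examples. The proof of the main result is complete at the end of Theorem 1.

\medskip\noindent{\bf Notations.}
\begin{enumerate}
\item $\C_+$ is the open upper half plane, $\overline{\C}_+=\C_+\cup\R$, and
$H^p=H^p(\C_+)$.
\item $I=\,]-a,a[$ with $a>0$, and $J=\R\setminus[-a,a]$.
\item $\xi=\frac1{2\pi}\ln(1+\lambda)$, where $\lambda>0$.
\end{enumerate}

\section{Boundary value functions}

For $g\in L^1(I)$ and $z\in\C_+$, the approximants are defined by
\begin{align*}
h_\lambda(z)&=\exp\left(-\frac{\ln(1+\lambda)}{2\pi i}
 \int_I\Bigl(\frac1{t-z}-\frac t{1+t^2}\Bigr)dt\right),\\
g_\lambda(z)&=\frac{\lambda h_\lambda(z)}{2\pi i}
 \int_I\frac{\overline{h_\lambda(t)}\,g(t)}{t-z}\,dt .
\end{align*}
Both functions extend continuously to $J$, by the same formulas.

\subsection{Symmetrical case}

For $z\notin[-a,a]$ put
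$$
w(z)=\int_I\frac{dt}{z-t}=\log\frac{z+a}{z-a},\qquad q(z)=e^{i\xi w(z)},
$$
with the principal logarithm. Then $h_\lambda=1/q$ on $\C_+\cup J$. Since
$|\Im w|<\pi$, for each $\lambda$ the function $q$ is bounded and holomorphic
off $[-a,a]$, and $q(\infty)=1$. Since $\Im w(z)$ has the sign of $-\Im z$,
\begin{equation}\label{mod}
|q|=1\ \text{ on } J,\qquad |q|<1\ \text{ in the lower half plane}.
\end{equation}
The limits of $q$ at $t\in I$ from above and from below are
$q_\pm(t)=e^{\pm\pi\xi}\bigl(\frac{a+t}{a-t}\bigr)^{i\xi}$. Thus
\begin{equation}\label{jump}
q_-=\overline{h_\lambda},\qquad q_+=(1+\lambda)\overline{h_\lambda}
\qquad\text{on } I.
\end{equation}
Finally, write
$L_\lambda f=\frac\lambda{2\pi i}\int_I\overline{h_\lambda}f\,dt$, so that
\begin{equation}\label{L}
q(x)\,g_\lambda(x)=L_\lambda\Bigl(\frac{g(t)}{t-x}\Bigr),\qquad x\in J.
\end{equation}

\begin{prop}
For $p\in\C\setminus[-a,a]$ we have
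$\displaystyle L_\lambda\Bigl(\frac1{t-p}\Bigr)=q(p)-1$.
\end{prop}

\begin{proof}
The function $q-1$ is bounded and vanishes at infinity. Apply Cauchy's
formula outside a loop around $[-a,a]$, and shrink the loop to the segment:
$$
q(p)-1=\frac1{2\pi i}\int_I\frac{q_+(t)-q_-(t)}{t-p}\,dt .
$$
By (\ref{jump}), $q_+-q_-=\lambda\overline{h_\lambda}$.
\end{proof}

\begin{prop}
Let $R$ be holomorphic at each point of $\overline\C_+\setminus\{\pm a\}$.
Suppose that, in this set, $R=O(|z|^{-2})$ at infinity and
$R=O(|z\mp a|^{-\delta})$ at $\pm a$, with $\delta<1$. Then
$$
L_\lambda R=-\frac\lambda{1+\lambda}\,\frac1{2\pi i}\int_J qR\,dt .
$$
\end{prop}

\begin{proof}
Apply Cauchy's theorem to $qR$ on a large upper half disc indented at
$\pm a$. As $q$ is bounded, the arcs contribute nothing in the limit. Hence
$\int_Iq_+R+\int_JqR=0$. Now use (\ref{jump}).
\end{proof}

\subsection{Nonsymmetrical case}

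For any bounded interval, the term $t/(1+t^2)$ only multiplies $h_\lambda$
by a constant of modulus one. This constant cancels in
$h_\lambda(z)\overline{h_\lambda(t)}$. The construction of $g_\lambda$
therefore commutes with translations, and it suffices to treat $]-a,a[$.

\section{Asymptotic behavior}

Let $\varphi(u)=a\frac{1-e^{-u}}{1+e^{-u}}$.

\begin{defn}[\cite{G}]
A function $g$ on $I$ belongs to $\mathcal M$ if it satisfies the following
conditions.
\begin{itemize}
\item[$\mathcal C_1$:] $g\circ\varphi$ continues holomorphically to
$0\le\Im u<\pi$ and has at most isolated singularities on $\Im u=\pi$.
\item[$\mathcal C_2$:] For some $\delta\in\,]0,1[$ and
$b\in\,]\pi,3\pi/2]$, $g\circ\varphi(u)=O(e^{\delta|\Re u|})$ as
$\Re u\to\pm\infty$ with $0\le\Im u\le b$.
\end{itemize}
\end{defn}

The map $\varphi$ is needed only to read this definition. The relation
$z=\varphi(u)$ means $e^u=(a+z)/(a-z)$. So the strip $0<\Im u<\pi$
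corresponds to $\C_+$, its lower edge to $I$, and its upper edge to
$J\cup\{\infty\}$. By $\mathcal C_2$, singularities far out on the upper edge
are removable. Hence every $g\in\mathcal M$ has these two properties, which
are all that we use.
\begin{itemize}
\item[(A)] $g$ continues holomorphically to each point of
$(\overline\C_+\cup\{\infty\})\setminus\{\pm a\}$, apart from a finite set
$S\subset J\cup\{\infty\}$ of singularities.
\item[(B)] $g(z)=O(|z\mp a|^{-\delta})$ as $z\to\pm a$ in $\overline\C_+$,
with $0<\delta<1$.
\end{itemize}

\begin{theorem}
Let $g\in\mathcal M$ and $x\in J$. Suppose that the points of $S$, if any,
are simple poles different from $x$ and $\infty$. Then
$\sup_{\lambda>0}|g_\lambda(x)|<\infty$.
\end{theorem}

\begin{proof}
The function $g(z)/(z-x)$ is holomorphic and zero at infinity. It has at most
simple poles at the points $p_1,\dots,p_n$ of $S\cup\{x\}\subset J$. Call the
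residues $c_1,\dots,c_n$. Put $p_0=-i$ and $c_0=g(\infty)-c_1-\dots-c_n$, and
define $R$ by
\begin{equation}\label{pf}
\frac{g(z)}{z-x}=\sum_{j=0}^n\frac{c_j}{z-p_j}+R(z).
\end{equation}
Then $R$ has no poles on $J$, is $O(|z|^{-2})$ at infinity by the choice of
$c_0$, and inherits (B). By (\ref{L}) and Propositions 1 and 2,
\begin{equation}\label{exact}
q(x)g_\lambda(x)=\sum_{j=0}^nc_j\bigl(q(p_j)-1\bigr)
-\frac\lambda{1+\lambda}\,\frac1{2\pi i}\int_JqR\,dt .
\end{equation}
By (\ref{mod}) it follows that
\begin{equation}\label{bound}
|g_\lambda(x)|\le2\sum_{j=0}^n|c_j|+\frac1{2\pi}\int_J|R|\,dt .
\end{equation}
The right side is finite and does not depend on $\lambda$.
\end{proof}

\begin{rem}\leavevmode
\begin{enumerate}
\item Proposition 2 also holds for every $R\in H^1$. Indeed $qR\in H^1$, and
an $H^1$ function has integral zero over $\R$ \cite[Chapter II]{Ga}. So
(\ref{exact}) and (\ref{bound}) hold whenever (\ref{pf}) holds on $I$ with
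$R\in H^1$, $\Im p_j\le0$ and $p_j\notin\overline I$.
\item In this form the argument applies to any bounded measurable set $I$ of
positive measure and any real $x\notin\overline I$, with the integrals over
$J$ taken over $\R\setminus I$. Define $w$ by its integral and normalize
$h_\lambda=1/q$. Then $q_-=\overline{h_\lambda}$ and
$q_+=(1+\lambda\chi_I)\overline{h_\lambda}$ a.e.\ on $\R$, where $\chi_I$ is
the indicator of $I$. Proposition 1 follows by adding the Cauchy formulas for
$q-1$ in the two half planes, in each of which it is of class $H^2$.
\end{enumerate}
\end{rem}

The same decomposition shows that no other poles can be admitted. It also
treats poles in $\C_+$, which are the subject of \cite[Theorem 4]{G}.

\begin{theorem}
Let $g$ be holomorphic at each point of $I$, continue meromorphically to
$\C_+\cup J\cup\{\infty\}$ with finitely many poles, and satisfy {\rm(B)}.
Let $x\in J$. If some pole is multiple or lies in $\C_+\cup\{x,\infty\}$,
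then $\limsup_{\lambda\to\infty}|g_\lambda(x)|=\infty$.
\end{theorem}

\begin{proof}
Let $k\ge1$. Differentiating Proposition 1 gives
$L_\lambda((t-p)^{-k-1})=q^{(k)}(p)/k!$. Since $w'(p)\ne0$, this is $q(p)$
times a polynomial in $\xi$ of degree exactly $k$. Expanding Proposition 1 at
$p=\infty$ shows that $-L_\lambda(t^{k-1})$ is the coefficient of $p^{-k}$ in
$q(p)$. Since $w(p)=2a/p+\cdots$, this too is a polynomial in $\xi$ of degree
exactly $k$.

Subtract from $f=g(z)/(z-x)$ its principal parts and its polynomial part at
infinity. What remains has the form $c_0/(z+i)+R$ with $R$ as in
Proposition 2, so its contribution to $L_\lambda f$ is bounded. Therefore
$$
q(x)g_\lambda(x)=\sum_pP_p(\xi)e^{i\xi w(p)}+O(1).
$$
Here a finite pole $p$ of $f$ of order $m$ contributes a nonzero polynomial
$P_p$ of degree $m-1$. A pole of $g$ of order $m$ at infinity contributes one
of degree $m$, with $w(\infty)=0$.

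Let $\eta\ge0$ be the largest of the numbers $-\Im w(p)$, and let $d$ be the
largest degree of $P_p$ among the points that attain it. By hypothesis
$\eta>0$ or $d>0$. Hence
$$
\xi^{-d}e^{-\eta\xi}q(x)g_\lambda(x)=\sum b_pe^{i\xi\Re w(p)}+o(1),
$$
where the sum is over the points with $-\Im w(p)=\eta$ and $\deg P_p=d$, and
each $b_p\neq0$. The frequencies are distinct because $w$ is injective. The
sum thus has mean square $\sum|b_p|^2>0$ on $\xi>0$, so it does not tend to
zero.
\end{proof}

\begin{coro}
Let $g\in\mathcal M$, let $S$ consist of poles, and let $x\in J$. Then
$g_\lambda(x)=O(1)$ if and only if these poles are simple and different from
$x$ and $\infty$.
\end{coro}

For $H^2$ data only the behavior near $x$ matters. The next statement is an
analogue of Dini's test. It is included to cover that setting, with no claim
of novelty; compare \cite{BGLP,B}.

\begin{theorem}
Let $g$ be the trace on $I$ of $F\in H^2$, and let $x\in J$. If
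$F(z)=c+O(|z-x|)$ as $z\to x$ in $\C_+$, then $g_\lambda(x)$ is bounded and
tends to $c$ as $\lambda\to\infty$. In particular, if also $g\in\mathcal M$,
then $g_\lambda(x)\to g(x)$ for every $x\in J\setminus S$.
\end{theorem}

\begin{proof}
Define $R$ by $\frac{F(z)}{z-x}=\frac c{z-x}-\frac c{z+i}+R(z)$. It is
bounded near $x$, so $|R|\le C(|F|\,|z+i|^{-1}+|z+i|^{-2})$ throughout
$\C_+$. By the Cauchy--Schwarz inequality, $R\in H^1$. The first remark above
gives (\ref{bound}), and (\ref{exact}) gives
$$
|g_\lambda(x)-c|\le|c\,q(-i)|
+\frac1{2\pi}\Bigl|\int_Je^{i\xi w(t)}R(t)\,dt\Bigr| .
$$
The first term tends to zero because $\Im w(-i)>0$. The second does so by the
Riemann--Lebesgue lemma, since $w$ is a diffeomorphism of $J$ onto
$\R\setminus\{0\}$.
\end{proof}

\section{Applications}

Throughout this section $x\in J$.

\begin{exmp}
Let $g(t)=t$. Then $g\circ\varphi=\varphi$ is bounded as
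$\Re u\to\pm\infty$, and its only singularity in $0\le\Im u\le3\pi/2$ is the
pole $i\pi$. So $g\in\mathcal M$. Letting $p\to\infty$ in Proposition 1,
after multiplying by $-p$, gives $L_\lambda1=-2ia\xi$. Hence
$$
q(x)g_\lambda(x)=x\bigl(q(x)-1\bigr)-2ia\xi,
\qquad |g_\lambda(x)|\sim\frac a\pi\ln\lambda .
$$
Thus membership in $\mathcal M$ alone does not imply boundedness. Adding the
$H^2$ function $(e^{it}-1)/t$ makes the singularity at infinity essential,
and by Theorem 3 the approximants remain unbounded.
\end{exmp}

\begin{exmp}
The continuation of $\sqrt{a^2-t^2}$ through $\C_+$ is
$-iz\sqrt{1-a^2/z^2}$. So $\sqrt{a^2-t^2}+it$ has $S=\emptyset$, and its
approximants are bounded at $x$ by Theorem 1. The function
$\sqrt{a^2-t^2}-it$ of \cite[Example 1]{G} has a pole at infinity, and its
approximants are unbounded by Theorem 2.
\end{exmp}

\begin{exmp}
For $g(t)=1/(t-p)$ with $p\notin[-a,a]\cup\{x\}$, Proposition 1 gives
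$$
g_\lambda(x)=\frac{1-q(p)/q(x)}{x-p}.
$$
This converges to $g(x)$ if $\Im p<0$, oscillates boundedly if $p\in J$, and
tends to infinity if $\Im p>0$. Up to a constant factor,
\cite[Example 2]{G} is the case $p=i$. That function is not the trace of an
element of $H^2(\C_+)$, so it does not contradict almost everywhere
convergence for such traces.

Next take $p\in\C_+$ with $\Re p\ne0$, and
$g(t)=(t-x)\bigl(\frac1{t-p}-\frac1{t+\bar p}\bigr)$. Since
$q(-\bar p)=\overline{q(p)}$, we get
$|g_\lambda(x)|=2|q(p)|\,|\sin(\xi\Re w(p))|$. This vanishes for arbitrarily
large $\lambda$, so the upper limit in Theorem 2 cannot be replaced by a
limit.
\end{exmp}

\begin{exmp}
The points $x\in S$ must be excluded even for $H^2$ data. For
$\psi\in L^2(0,1)$ put
$$
F(z)=\zeta\int_0^1\psi(s)e^{is\zeta}\,ds,\qquad\zeta=\frac1{x-z}.
$$
The integral is an $H^2$ function of $\zeta$, and $z\mapsto\zeta$ is an
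automorphism of $\C_+$ with derivative $\zeta^2$. Hence $F\in H^2$. Its trace
$g$ lies in $\mathcal M$, since $F$ is holomorphic on the Riemann sphere
minus $x$.

If $\psi\in C^2[0,1]$ and $\psi(1)=0$, two integrations by parts give
$F(z)=i\psi(0)+O(|z-x|)$ in $\C_+$. Then $g_\lambda(x)\to i\psi(0)$ by
Theorem 3. Each map $\psi\mapsto g_\lambda(x)$ is a continuous functional on
$L^2(0,1)$, whereas $|\psi(0)|$ is not bounded by a multiple of $\|\psi\|_2$
on these smooth functions. By the Banach--Steinhaus theorem, $g_\lambda(x)$
is unbounded as $\lambda\to\infty$ for some $\psi\in L^2(0,1)$.
\end{exmp}

\end{document}
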